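\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ff}{F_{y|x_f}}
\newcommand{\Fh}{\widehat F_{y|x_f}}

\title{Model-free Bootstrap vs.\ Quantile Estimation in Regression: Counterexamples, Tail Convexity, and a Short Proof of Better Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction interval in regression can be read off from estimated conditional quantiles, or it can be built by the Model-free bootstrap, which also simulates the error of the point predictor. Wang and Politis stated that the second interval has strictly higher conditional coverage at all high nominal levels. We revisit this guarantee with the aim of simplifying its proof. It turns out that it cannot be proved as stated: we give an example that meets all its assumptions and reverses its conclusion, at every nominal level and under all three types of conditioning. We then prove the full conclusion under corrected assumptions. The proof is an elementary convexity argument with no limit theorem or Taylor expansion. It holds at every sample size and gives an explicit range of levels. Finally, we show that one random sign in the bootstrap root makes the guarantee available for an arbitrary predictor.
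\end{abstract}

\section{Introduction}\label{sec:intro}
Prediction is one of the main uses of regression. Let $X\in\mathbb R^d$ be a covariate and $Y\in\mathbb R$ a response, and suppose that
\begin{equation}
(X_1,Y_1),\dots,(X_n,Y_n)\ \text{ are independent copies of }(X,Y).
\end{equation}
The task is to give a prediction interval (PI) of nominal level $1-\alpha$ for an independent future response $Y_f$ at the covariate value $X_f=x_f$.

Two constructions will concern us. Quantile estimation (QE) uses two quantiles of an estimated conditional distribution function (CDF) as if they were exact. It can undercover; see Bai et al.\ \cite{Bai}. The Model-free bootstrap (MFB) of Politis \cite{Politis} resamples the prediction error, and so takes the variability of the predictor into account. Wu and Politis \cite{WuP} carried this idea over to neural networks, while Zhang and Politis \cite{ZP} studied the conditional coverage of bootstrap PIs in linear models. Allowing for estimation error is not always beneficial: Hall, Peng and Tajvidi \cite{HPT} found that plug-in intervals can be preferable to those based on predictive likelihood.

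Wang and Politis \cite{WP} compared the two constructions directly. Their main guarantee, Theorem 5.4, asserts that MFB has strictly higher conditional coverage than QE for small $\alpha$ and large $n$. Their argument decomposes the bootstrap root, replaces one part by its Gaussian limit, and applies an assumption on Gaussian convolutions, which they verify separately by a third-order Taylor expansion. We know of no other proof.

The statement is false as printed, so we do \emph{not} prove it under its original assumptions. We disprove it, and then obtain the same conclusion for the same algorithm under either of two corrected assumptions. The idea is to avoid approximating the bootstrap error at all, and to compare the tail of the estimated CDF with a chord or a supporting line.

The closest precedent we know is due to Einbinder et al.\ \cite[Proposition 1]{Ein}. They show that symmetric label noise makes conformal intervals conservative when the response is symmetric and unimodal, and they also give a variant with a weaker shape condition. Comparisons of this kind go back to Birnbaum \cite{Bir} and Anderson \cite{And}, and our symmetric case is a one-tailed version of that classical idea. Our second case allows asymmetric errors, which are the rule in resampling.

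The rest of the paper runs as follows. Section \ref{sec:setup} defines the intervals and recalls the original claim. Section \ref{sec:counter} gives two counterexamples, and Section \ref{sec:main} the corrected results. Proofs are in the appendices. The proof of the main result, Theorem \ref{thm:main}, opens Appendix \ref{app:main} and relies on none of the lemmas.

\section{Model-free regression and the coverage claim}\label{sec:setup}
\subsection{The two prediction intervals}
Let $F_{y|x}$ be the conditional CDF of $Y$ given $X=x$, and $\widehat F_{y|x}$ its estimator. Both are taken to be continuous in $y$. For a CDF $G$, put $G^{-1}(u)=\inf\{y:G(y)\ge u\}$. We write $\PP^*$ and $\E^*$ for bootstrap probability and expectation given the data, $Z$ for a standard normal variable with CDF $\Phi$, and $v_+=\max(v,0)$.

\medskip\noindent\textbf{Quantile estimation.} The QE interval is
\[
\widehat{\mathcal C}^{QE}_{1-\alpha}=\bigl(\Fh^{-1}(\alpha/2),\ \Fh^{-1}(1-\alpha/2)\bigr).
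\]

\noindent\textbf{Model-free bootstrap.} Let $\widehat Y_f$ be a point predictor computed from the data. Draw $U_1^*,\dots,U_n^*$ with replacement from the ranks $\widehat F_{y|X_i}(Y_i)$. Independently, draw the $X_i^*$ with replacement from the $X_i$ (random regressor scheme), or set $X_i^*=X_i$ (fixed regressor scheme). Put $Y_i^*=\widehat F^{-1}_{y|X_i^*}(U_i^*)$, and let $\widehat Y_f^*$ be the predictor computed from the pairs $(X_i^*,Y_i^*)$. Finally, draw $Y_f^*\sim\Fh$ independently. The endpoints of the MFB interval are the $\alpha/2$ and $1-\alpha/2$ quantiles of the root $Y_f^*-\widehat Y_f^*$, shifted by $\widehat Y_f$. As in the proofs of \cite{WP}, these are exact quantiles under $\PP^*$, with no Monte Carlo error.

Define the \emph{bootstrap error} $W=\widehat Y_f-\widehat Y_f^*$. The shifted root is $Y_f^*+W$, so
\begin{equation}\label{eq:H}
\widehat{\mathcal C}^{MF}_{1-\alpha}=\bigl(H^{-1}(\alpha/2),\ H^{-1}(1-\alpha/2)\bigr),
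\qquad H(t)=\E^*\Fh(t-W).
\end{equation}
The CDF $H$ is continuous.

\subsection{Conditionality and the original claim}
Following \cite{WP}, let $\PP_1$ condition on $X_f=x_f$, let $\PP_2$ condition also on $X_1,\dots,X_n$, and let $\PP_3$ condition on $X_f=x_f$ and all the data. Put
\[
\Delta_k(\alpha)=\PP_k\bigl(Y_f\in\widehat{\mathcal C}^{MF}_{1-\alpha}\bigr)-\PP_k\bigl(Y_f\in\widehat{\mathcal C}^{QE}_{1-\alpha}\bigr).
\]
Thus $\Delta_3$ is the difference of the masses that $\Ff$ gives to the two intervals, and
\begin{equation}\label{eq:tower}
\Delta_2=\E(\Delta_3\mid X_1,\dots,X_n),\qquad \Delta_1=\E\Delta_3 .
\end{equation}

\begin{assumption} The conditions of \cite{WP} are the following.

(C1). $\sup_u|\widehat F_{y|x}(u)-F_{y|x}(u)|\to0$ in probability.

(C2). For some $\tau_n\to\infty$ and $\sigma_\infty>0$, both $\tau_n(\widehat Y_f-\E\widehat Y_f)$ and $\tau_n(\widehat Y_f^*-\E^*\widehat Y_f^*)$ converge in law to $\sigma_\infty Z$, the latter under $\PP^*$ in probability. For some functional $\mathcal J$,
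\[
\E\widehat Y_f=\mathcal J(\Ff)+o(1/\tau_n),\qquad \E^*\widehat Y_f^*=\mathcal J(\Fh)+o_p(1/\tau_n),
\]
and $\mathcal J(\Fh)\to\mathcal J(\Ff)$ in probability.

(C3). For large $n$, there are $u_0,\sigma_0>0$ such that $G=\Fh$ satisfies
\begin{equation}\label{eq:C3}
\E\, G(u-\sigma Z)<G(u),\quad \E\, G(-u-\sigma Z)>G(-u)\qquad(u>u_0,\ 0<\sigma<\sigma_0),
\end{equation}
the expectations being over $Z$ alone.
\end{assumption}

\begin{claim}[{\cite[Theorem 5.4]{WP}}]\label{claim}
Under (C1)--(C3) there are $N$ and $\alpha_0>0$ such that $\Delta_k(\alpha)>0$ for all $n\ge N$, $\alpha<\alpha_0$ and $k\in\{1,2,3\}$. For $k=3$ this is meant in probability.
\end{claim}

\section{A first look at the claim through two examples}\label{sec:counter}
There are two obstacles to Claim \ref{claim}. First, (C3) may describe only a region far beyond the quantiles in use. Second, a centered error of size $\tau_n^{-1}$ moves the quantiles of a smooth CDF by only about $\tau_n^{-2}$, whereas (C2) permits any bias of order $o(\tau_n^{-1})$. Hence $W$ cannot be replaced by its Gaussian limit.

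Each obstacle leads to a counterexample. In both, $X$ is uniform on $(0,1)$, $Y$ is independent of $X$ with CDF $G$, and $\bar Y$ is the sample mean.

\medskip\noindent\textbf{Example I: an unbiased predictor.} Let $G$ have density $|y|$ on $[-1,1]$. Take
\[
\widehat Y_f=\bar Y,\qquad \widehat F_{y|x}(y)=G_n(y-\bar Y),\qquad G_n=(1-\tfrac1n)G+\tfrac1n\Phi .
\]

\noindent\textbf{Example II: regular tails.} Let $G(y)=\exp(-e^{-y-\gamma})$, where $\gamma$ is Euler's constant. This is the Gumbel law with mean zero. Take
\[
\widehat Y_f=\bar Y-n^{-3/4}\,\mathbf 1\{\text{two responses are equal}\},\qquad \widehat F_{y|x}(y)=G(y-\widehat Y_f).
\]
The indicator is a convenient way of producing a small bias in the bootstrap world.

\begin{theorem}[\textbf{Failure of Claim \ref{claim}}]\label{thm:counter}
Under either resampling scheme, both examples satisfy (C1)--(C3). Fix any $\alpha\in(0,1)$.
\begin{enumerate}
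\item[(a)] In Example I there is a nonrandom $N(\alpha)$ such that $\Delta_k(\alpha)<0$ almost surely for all $n\ge N(\alpha)$ and $k\in\{1,2,3\}$.
\item[(b)] In Example II, $n^{3/4}\Delta_3(\alpha)$ converges in probability to a negative constant.
\end{enumerate}
\end{theorem}

In Example I, (C3) holds with $u_0=2$ and arbitrary $\sigma_0$, for every $n$ and every sample. So the claim fails even if (C3) is read uniformly and $N$ is allowed to depend on $\alpha$.

\section{Further analysis through tail convexity}\label{sec:main}
\subsection{Corrected technical assumptions}
The examples show that we must control the tails of $\Fh$ from a fixed quantile outward, and also the centering of $W$. For a continuous CDF $G$ and $0<\beta\le1/2$, define the two \emph{$\beta$-tails} of $G$ to be the functions
\[
G\ \text{ on }(-\infty,G^{-1}(\beta)]\qquad\text{and}\qquad 1-G\ \text{ on }[G^{-1}(1-\beta),\infty).
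\]

\begin{assumption} Fix $\beta\in(0,1/2]$ and $\kappa\ge1$. We consider two alternative conditions on the observed sample.

(D1). The $\beta$-tails of $\Fh$ are strictly convex. Under $\PP^*$, $W$ is symmetric about $0$ and $\PP^*(W\ne0)>0$.

(D2). The square roots of the $\beta$-tails of $\Fh$ are convex. Moreover, $\E^*W=0$ and $0<\E^*W^2\le\kappa(\E^*|W|)^2<\infty$.
\end{assumption}

The next two lemmas explain these conditions. The first shows that (C3) is itself a convexity assumption.

\begin{lemma}\label{lem:C3}
If a continuous CDF $G$ satisfies \eqref{eq:C3}, then $G$ is convex on $(-\infty,-u_0]$ and $1-G$ is convex on $[u_0,\infty)$. Conversely, if the $\beta$-tails of $G$ are convex for some $\beta$, then \eqref{eq:C3} holds for some $u_0$ and every $\sigma_0$.
\end{lemma}

Thus the tail condition in (D1) adds two things to (C3): the tails carry a fixed mass, and they have no affine piece. The converse contains Lemma 5.1 of \cite{WP}, since a density that is convex in its tails is monotone there. No derivatives are needed.

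The second lemma shows that linear predictors meet the moment conditions of (D2). Its proof is the standard fourth moment argument; see Berger \cite{Ber}.

\begin{lemma}\label{lem:linear}
Let $e_1^*,\dots,e_n^*$ be drawn with replacement from numbers $e_1,\dots,e_n$ that sum to zero. Let $W=\sum_i c_ie_i^*$ with fixed weights, not all zero, and put $\kappa=3+n\sum_ic_i^4/(\sum_ic_i^2)^2$. Then
\[
\E^*W=0,\qquad \E^*W^4\le\kappa(\E^*W^2)^2,\qquad \E^*W^2\le\kappa(\E^*|W|)^2 .
\]
For equal weights, $\kappa=4$.
\end{lemma}

\begin{remark}\label{rem:ex}
For a smooth positive tail $S$, convexity of $\sqrt S$ means $SS''/(S')^2\ge1/2$. This ratio tends to $1$ in both tails of the normal, logistic and Gumbel laws, and to $1+1/\nu$ for Student's $t_\nu$. Each of these laws therefore satisfies the tail conditions of both (D1) and (D2), with a $\beta$ that does not depend on location or scale.

For instance, let $G$ be one of these laws, fit a full-rank linear regression with intercept by least squares, and take $\widehat Y_f=x_f'\hat\theta$ and $\widehat F_{y|x}(y)=G((y-x'\hat\theta)/\hat s)$ with $\hat s>0$. The fixed regressor scheme then resamples the residuals, so $W$ has the form in Lemma \ref{lem:linear}. Hence (D2) holds for every sample with a nonzero residual, with $\kappa$ determined by the design and $x_f$. The fitted model need not be correct.
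\end{remark}

\subsection{Results on better coverage}
Our main result is the following finite-sample form of Claim \ref{claim}.

\begin{theorem}[\textbf{Better coverage of MFB}]\label{thm:main}
Let $n$ be arbitrary, and suppose that the sample satisfies (D1) or (D2). Put $\alpha_0=\beta$ in the first case and $\alpha_0=2\beta/(1+4\kappa)^2$ in the second. Then, for all $0<\alpha<\alpha_0$,
\begin{equation}\label{eq:nest}
H^{-1}(\alpha/2)<\Fh^{-1}(\alpha/2),\qquad \Fh^{-1}(1-\alpha/2)<H^{-1}(1-\alpha/2).
\end{equation}
Consequently $\Delta_3(\alpha)\ge0$, and $\Delta_3(\alpha)>0$ if $\Ff$ is strictly increasing on $\mathbb R$. If the condition holds almost surely, the same conclusions hold for $\Delta_1$ and, almost surely, for $\Delta_2$.
\end{theorem}

A general predictor need not have a symmetric or centered bootstrap error. Symmetry can, however, be enforced by a random sign, a device familiar from the wild bootstrap \cite{Liu}. Let $\xi=\pm1$ be an independent fair sign, and define the \emph{signed MFB} by replacing $W$ with $\xi W$ in \eqref{eq:H}. The proof of Theorem \ref{thm:main} uses only the form of \eqref{eq:H}. It therefore applies to the signed MFB, for any predictor with $\PP^*(W\neq0)>0$, whenever the $\beta$-tails are strictly convex.

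We can now say what remains true under the assumptions of \cite{WP}.

\begin{theorem}[\textbf{Large-sample form}]\label{thm:large}
Let $\Ff$ be strictly increasing on $\mathbb R$, and assume (C2). In each case below there is a nonrandom $\alpha_0>0$ such that, with probability tending to one, the conclusion holds for all $\alpha<\alpha_0$ simultaneously.
\begin{enumerate}
\item[(a)] Assume (C1), and (C3) with a fixed nonrandom $u_0$. Then the signed MFB has $\Delta_3(\alpha)\ge0$. The inequality is strict if $\Fh$ is affine on no interval outside $[-u_0,u_0]$.
\item[(b)] Assume that $\E^*W=0$, that $\tau_n^2\E^*W^2\le M$, and that the $\beta$-tails of $\Fh$ have convex square roots, all with probability tending to one, for fixed $M$ and $\beta$. Then the unmodified MFB has $\Delta_3(\alpha)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The sign does not harm asymptotic validity. Let $\omega$ be the modulus of continuity of $\Ff$. With or without the sign,
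\[
\sup|H-\Ff|\le\sup|\Fh-\Ff|+\E^*\omega(|W|).
\]
Under (C1) and (C2) the right side tends to zero in probability, so $\Ff(H^{-1}(u))\to u$ in probability for every $u\in(0,1)$.
\end{remark}

\begin{remark}
Like Claim \ref{claim}, these results compare two intervals, and do not say that either reaches level $1-\alpha$ in finite samples. The tail conditions are also a real restriction. A kernel estimator with separate bumps at the extreme observations does not satisfy them with a fixed $\beta$.
\end{remark}

\appendix
\section{Proofs of Theorems \ref{thm:main} and \ref{thm:large}}\label{app:main}

\noindent\textbf{\emph{Proof of Theorem \ref{thm:main}.}}
Put $S=1-\Fh$, $p=\alpha/2$, $t=\Fh^{-1}(1-p)$ and $b=\Fh^{-1}(1-\beta)$. Then $S(t)=p<\beta=S(b)$, so $t>b$. It suffices to prove
\begin{equation}\label{eq:goal}
\E^*S(t-W)>p .
\end{equation}
Indeed, \eqref{eq:goal} says $H(t)<1-p$, which gives the second inequality in \eqref{eq:nest}. The same argument, applied to the reflected tail $u\mapsto\Fh(-u)$ and to $-W$, gives $H(\Fh^{-1}(p))>p$ and hence the first. So the MFB interval extends beyond the QE interval at both ends. The statements on $\Delta_3$ follow, and \eqref{eq:tower} gives those on $\Delta_1$ and $\Delta_2$.

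\medskip\noindent\textbf{Under (D1).} For every $w>0$,
\begin{equation}\label{eq:pair}
S(t-w)+S(t+w)>2S(t).
\end{equation}
If $t-w\ge b$, this is strict convexity. Otherwise $S(t-w)\ge\beta>2p$. Taking $w=|W|$ and averaging gives \eqref{eq:goal}, by symmetry.

\medskip\noindent\textbf{Under (D2).} Put $L=4\kappa$. The function $R=\sqrt{S/p}$ is convex on $[b,\infty)$ with $R(t)=1$. A supporting line at $t$ gives $R(t-w)\ge1+\lambda w$ for $t-w\ge b$, where $\lambda>0$ because $R$ vanishes at $+\infty$. For $t-w<b$ we have $R(t-w)\ge\sqrt{\beta/p}>1+L$. Hence
\[
S(t-W)\ge p\,(1+T)_+^2,\qquad\text{where } V=\lambda W,\quad T=\min(V,L).
\]
It remains to show that $\E^*(1+T)_+^2>1$.

Let $m=\E^*V_+=\frac12\E^*|V|>0$, so that $\E^*V^2\le Lm^2$. Since $(v-L)_+\le v^2/(4L)$, truncation at $L$ lowers the means of $V$ and $V_+$ by at most $m^2/4$:
\begin{equation}\label{eq:trunc}
\E^*T\ge-m^2/4,\qquad \E^*T_+\ge m-m^2/4 .
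\end{equation}
If $m\le1$, the inequality $(1+T)_+^2\ge1+2T+T_+^2$ gives
\[
\E^*(1+T)_+^2\ge1-\frac{m^2}{2}+\Bigl(\frac{3m}{4}\Bigr)^2>1 .
\]
If $m>1$, apply \eqref{eq:trunc} to $V/m$, whose positive part has mean one and is at most $V_+$. This gives $\E^*T_+\ge3/4$, and so $\E^*(1+T)_+^2\ge4\,\E^*T_+\ge3$. \qed

\bigskip\noindent\textbf{\emph{Proof of Theorem \ref{thm:large}.}}
All assertions about the sample below hold with probability tending to one. By (C2), $W$ is nondegenerate.

(a) Let $\beta=\frac12\min\{\Ff(-u_0),1-\Ff(u_0)\}>0$ and $\alpha_0=\beta$. By (C1), the $\beta$-tails of $\Fh$ lie outside $(-u_0,u_0)$, so they are convex by Lemma \ref{lem:C3}. If they have no affine piece they are strictly convex, and Theorem \ref{thm:main} applies to $\xi W$.

In general, \eqref{eq:pair} holds with $\ge$ at every point where $S<\beta/2$. Thus $H\le\Fh$ wherever $\Fh>1-\beta/2$, and by reflection $H\ge\Fh$ wherever $\Fh<\beta/2$. This gives \eqref{eq:nest} with weak inequalities for $\alpha<\beta$.

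(b) Here $W=\E^*\widehat Y_f^*-\widehat Y_f^*$, so $\tau_nW$ converges in law to $\sigma_\infty Z$. Since $\E|Z|=\sqrt{2/\pi}$, there is a $c$ with $\E\min(\sigma_\infty|Z|,c)>\sigma_\infty/\sqrt2$. Weak convergence then gives $\tau_n\E^*|W|>\sigma_\infty/\sqrt2$. So (D2) holds with $\kappa=\max(1,2M/\sigma_\infty^2)$, and Theorem \ref{thm:main} applies. \qed

\section{Proofs of Lemmas \ref{lem:C3} and \ref{lem:linear}}

\noindent\textbf{\emph{Proof of Lemma \ref{lem:C3}.}}
By reflection it is enough to treat $S=1-G$. Write
\[
D_t(w)=S(t-w)+S(t+w)-2S(t).
\]
The first inequality in \eqref{eq:C3}, at $u=t$, says that $\E D_t(\sigma Z)>0$.

Suppose $S$ is not convex on $[u_0,\infty)$. Then $S$ exceeds its chord $\ell$ somewhere on an interval $[c,d]\subset[u_0,\infty)$. For small $\varepsilon>0$, the function $S(u)-\ell(u)-\varepsilon(u-c)(d-u)$ vanishes at $c$ and $d$ and is positive somewhere between them. It thus has an interior maximum, at $t$ say. Its second differences at $t$ are nonpositive for small $|w|$, which means $D_t(w)\le-2\varepsilon w^2$. As $D_t$ is bounded, there is a $C$ with $D_t(w)\le-2\varepsilon w^2+Cw^4$ for all $w$. Hence $\E D_t(\sigma Z)\le-2\varepsilon\sigma^2+3C\sigma^4<0$ for small $\sigma$, contradicting \eqref{eq:C3}.

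Conversely, let $b=G^{-1}(1-\beta)$ and take any $t$ with $S(t)<\beta/2$. Then $D_t(w)\ge0$ for $|w|\le t-b$ by convexity, and $D_t(w)\ge\beta-2S(t)>0$ for $|w|>t-b$. So $\E D_t(\sigma Z)>0$ for every $\sigma>0$. \qed

\bigskip\noindent\textbf{\emph{Proof of Lemma \ref{lem:linear}.}}
Put $m_j=n^{-1}\sum_ie_i^j$, so that $m_1=0$ and $m_4\le nm_2^2$. Then $\E^*W=0$ and $\E^*W^2=m_2\sum_ic_i^2$. By independence,
\[
\E^*W^4\le3(\E^*W^2)^2+m_4\sum_ic_i^4\le\kappa(\E^*W^2)^2 .
\]
The last assertion follows from H\"older's inequality $(\E^*W^2)^3\le(\E^*|W|)^2\,\E^*W^4$. \qed

\section{Proof of Theorem \ref{thm:counter}}

\noindent\textbf{The assumptions.}
Let $n\ge2$. Almost surely the responses are distinct, so $\widehat Y_f=\bar Y$ in both examples. The estimator $\widehat F_{y|x}$ is continuous, strictly increasing and free of $x$. Hence, under either scheme, the $Y_i^*$ are drawn with replacement from the $Y_i$.

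Condition (C1) holds because $\bar Y\to0$ and $G$ is uniformly continuous. For (C2), take $\tau_n=\sqrt n$ and let $\mathcal J$ be the mean. We use the central limit theorem and its bootstrap version \cite[Theorem 2.1]{BF}: for i.i.d.\ data with variance $v\in(0,\infty)$, the conditional law of $\sqrt n(\bar Y^*-\bar Y)$ converges weakly to $N(0,v)$ almost surely. Since $\E^*\bar Y^*=\bar Y=\mathcal J(\Fh)$ and $|\widehat Y_f^*-\bar Y^*|\le n^{-3/4}$, condition (C2) follows.

In Example I, for $u>1$ and $\sigma>0$,
\[
\E\, G(u-\sigma Z)<1=G(u),\qquad \E\,\Phi(u-\sigma Z)=\Phi\bigl(u/\sqrt{1+\sigma^2}\bigr)<\Phi(u).
\]
As $G_n$ is symmetric and $|\bar Y|\le1$, (C3) holds with $u_0=2$. In Example II, (C3) follows from Remark \ref{rem:ex} and Lemma \ref{lem:C3}.

\medskip\noindent\textbf{Part (a).}
The QE interval is $(\bar Y-q_n,\bar Y+q_n)$, where $q_n=G_n^{-1}(1-\alpha/2)\to\sqrt{1-\alpha}\in(0,1)$. Choose $\delta>0$ such that, for large $n$, the interval $[q_n-\delta,q_n+\delta]$ lies in $(0,1)$. On it $G''=1$, so $G_n''\ge1/2$ there for large $n$. With $C=2\delta^{-3}+\delta^{-2}/4$ we get
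\begin{equation}\label{eq:minor}
G_n(q_n+w)\ge1-\alpha/2+G_n'(q_n)w+w^2/4-Cw^4\qquad(w\in\mathbb R).
\end{equation}
For $|w|\le\delta$ this follows from the bound on $G_n''$. For $|w|>\delta$ it follows from $0\le G_n'\le1$ and $w^2/4-Cw^4\le-2|w|$.

Now $W=\bar Y-\bar Y^*$ has mean zero and $0<\E^*W^2\le1/n$. Lemma \ref{lem:linear} gives $\E^*W^4\le(4/n)\E^*W^2$. Substituting $w=\pm W$ in \eqref{eq:minor} yields, once also $n>16C$,
\[
\E^*G_n(q_n\pm W)\ge1-\frac\alpha2+\Bigl(\frac14-\frac{4C}{n}\Bigr)\E^*W^2>1-\frac\alpha2 .
\]
By the symmetry of $G_n$, this says $H(\bar Y+q_n)>1-\alpha/2$ and $H(\bar Y-q_n)<\alpha/2$. So both endpoints of the MFB interval lie strictly inside the QE interval. At least one of the points $\bar Y\pm q_n$ belongs to $(-1,1)$, where $G$ is strictly increasing. Therefore $\Delta_3(\alpha)<0$ almost surely, and \eqref{eq:tower} gives the cases $k=1,2$.

\medskip\noindent\textbf{Part (b).}
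A resample has no ties with probability $n!/n^n$. Hence
\[
\mu_n:=\E^*W=n^{-3/4}(1-n!/n^n),\qquad \operatorname{Var}^*W\le2\operatorname{Var}^*\bar Y^*+2n^{-3/2}=O_p(1/n).
\]
As $G''$ is bounded, Taylor's theorem gives
\[
\sup_y|H(\bar Y+\mu_n+y)-G(y)|\le\tfrac12\sup|G''|\,\operatorname{Var}^*W=O_p(1/n).
\]
Fix $u\in(0,1)$. Since $G^{-1}$ is smooth near $u$, it follows that $H^{-1}(u)=\Fh^{-1}(u)+\mu_n+O_p(1/n)$. Using $\bar Y\to0$, the mean value theorem and the identity $G'=-G\log G$, we obtain
\[
n^{3/4}\bigl\{G(H^{-1}(u))-G(\Fh^{-1}(u))\bigr\}\to-u\log u\quad\text{in probability}.
\]
Put $p=\alpha/2$, and subtract the case $u=p$ from the case $u=1-p$. Then
\[
n^{3/4}\Delta_3(\alpha)\to p\log p-(1-p)\log(1-p)\quad\text{in probability}.
\]
The limit vanishes at $p=0$ and $p=1/2$. Between these points its second derivative is $1/p-1/(1-p)>0$, so it is negative there. \qed

\begin{thebibliography}{99}
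\bibitem{And} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.
\bibitem{Bai} Y. Bai, S. Mei, H. Wang and C. Xiong. Understanding the under-coverage bias in uncertainty estimation. \emph{NeurIPS} (2021). arXiv:2106.05515.
\bibitem{Ber} B. Berger. The fourth moment method. \emph{SIAM J. Comput.} 26 (1997), 1188--1207.
\bibitem{BF} P.~J. Bickel and D.~A. Freedman. Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9 (1981), 1196--1217.
\bibitem{Bir} Z.~W. Birnbaum. On random variables with comparable peakedness. \emph{Ann. Math. Statist.} 19 (1948), 76--81.
\bibitem{Ein} B.-S. Einbinder, S. Feldman, S. Bates, A.~N. Angelopoulos, A. Gendler and Y. Romano. Label noise robustness of conformal prediction. \emph{J. Mach. Learn. Res.} 25 (2024). arXiv:2209.14295.
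\bibitem{HPT} P. Hall, L. Peng and N. Tajvidi. On prediction intervals based on predictive likelihood or bootstrap methods. \emph{Biometrika} 86 (1999), 871--880.
\bibitem{Liu} R.~Y. Liu. Bootstrap procedures under some non-i.i.d.\ models. \emph{Ann. Statist.} 16 (1988), 1696--1708.
\bibitem{Politis} D.~N. Politis. \emph{Model-Free Prediction and Regression}. Springer, 2015.
\bibitem{WP} Y. Wang and D.~N. Politis. Model-free bootstrap and conformal prediction in regression: conditionality, conjecture testing, and pertinent prediction intervals. arXiv:2109.12156.
\bibitem{WuP} K. Wu and D.~N. Politis. Deep limit model-free prediction in regression. arXiv:2408.09532.
\bibitem{ZP} Y. Zhang and D.~N. Politis. Bootstrap prediction intervals with asymptotic conditional validity and unconditional guarantees. arXiv:2005.09145.
\end{thebibliography}
\end{document}
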